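# THE PRICE OF UNKNOWN CENSORING IN CONDITIONAL DENSITY ESTIMATION FOR GAUSSIAN FUNCTIONAL DATA WITH ANALYTIC HAZARDS

Claude

*Autonomous unpublished manuscript*

We determine how much unknown, noninformative right censoring costs when the conditional density of a lifetime is estimated at a given curve. The covariate has a known Gaussian law with covariance eigenvalues of order $j^{-a}$, $a>1$. The hazard is analytic in the covariate near the target curve and Gevrey smooth in time. The probability of escaping censoring is bounded below, and the data are independent or $\alpha$-mixing at a superpolynomial rate. At almost every target curve, the minimax absolute error is $n^{-(a-1)\min(1,a-1)/(2a)+o(1)}$, whether the censoring law is arbitrary or has any fixed number of bounded derivatives. It is $n^{-(a-1)/(2a)+o(1)}$ if that law is known, free of the covariate, or analytic in it. Unknown censoring therefore changes the exponent exactly when the curves are rougher than Brownian motion ($a<2$). In that case $n$ observations are worth only $n^{a-1+o(1)}$ complete ones, however small the fixed bound on the censoring rate.

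*Key words:* Conditional density, Covariate-dependent censoring, Functional data, Minimax rate, Mixing data, Transport inequality.

## 1. Introduction

The conditional density of a lifetime $Y$ given a curve $X$ describes the prognosis of a subject with that curve. Local linear estimators of conditional densities with functional covariates were studied by Demongeot et al. (2013) and Xiong et al. (2018). Benkhaled et al. (2020) established their asymptotic normality for censored, strongly mixing data and derived confidence intervals. They weight the observations by the Kaplan–Meier estimator of a single censoring distribution, which is appropriate when censoring does not depend on $X$. Censoring then multiplies the variance by a constant and leaves the rate unchanged.

In practice, withdrawal from a study often depends on the covariate. With finitely many covariates this does not affect the rate either. Local linear fitting adapts to the design (Fan, 1992), and least squares estimators of the hazard attain the complete-data rates when the density of subjects at risk is bounded above and below (Comte et al., 2011). We ask whether this remains true for functional covariates.

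Under finite smoothness, functional rates are subpolynomial even for complete data (Mas, 2012; Chagny and Roche, 2014; Meister, 2016). Jirak et al. (2025) obtained polynomial upper bounds for complete data, for regression functionals with uniformly bounded derivatives of all orders and exponentially decaying eigenvalues. We work with analytic hazards and polynomially decaying eigenvalues, where the effect of censoring can be read from an exponent.

We show that the answer is negative for Gaussian curves rougher than Brownian motion, and we find the exact exponent. The loss occurs although the law of $X$ is known and censoring is noninformative and rare. No finite amount of smoothness of the censoring law removes it.

The closest earlier results concern other targets. Robins and Ritov (1997) showed that knowledge of an ignorable selection mechanism can be decisive for estimating a marginal mean. Robins et al. (2009) and Kennedy et al. (2024) proved lower bounds for means and treatment effects by perturbing the outcome and selection models together, an idea that we borrow. Aronow and Lopatto (2026) and Hou and Li (2026) showed that a rough design density slows the estimation of a variance and of a conditional treatment effect in finite dimension. Here the target is the value of the conditional law itself, and the selection probability may have any prescribed finite number of bounded derivatives.

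The main new tool is Lemma 6. Aronow and Lopatto (2026) match moments within small blocks of the design space, but analytic perturbations cannot be confined to blocks. We instead couple several Gaussian fields along a chain. An exact Gaussian identity then makes the selection bias cancel the signal, and a transport inequality shows that the remaining information dies out along the chain.

We observe $(X_i,T_i,\delta_i)$, $i=1,\dots,n$, where $T_i=\min(Y_i,C_i)$, $\delta_i=\mathbf 1\{Y_i\le C_i\}$, and $C_i$ is the censoring time. Dependence is measured as follows.

**Definition 1.** The strong mixing coefficient of the stationary sequence $(X_i,Y_i,C_i)$ is $\alpha(k)=\sup|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$. The supremum is over $j\geq1$, events $A$ generated by the terms with $i\le j$, and events $A'$ generated by those with $i\ge j+k$.

Section 2 defines the estimators and Section 3 lists the hypotheses. The results are stated in Section 4 and illustrated in Section 5. All proofs are in Section 6.

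## 2. The model

The covariate takes values in a separable Hilbert space $\mathcal F$. Its law $\mu$ is centred Gaussian, with an orthonormal eigenbasis $(e_j)$ and eigenvalues $\lambda_j\asymp j^{-a}$. Write $u_j=\langle u,e_j\rangle$. Given $X=u$, the lifetime has hazard $r(t|u)$, survival function $S(t|u)=\exp\{-\int_0^tr(v|u)dv\}$ and density $f^u(t)=r(t|u)S(t|u)$ on $[0,\tau]$. Put $\overline G(t|u)=\mathbb P(C\ge t\mid X=u)$.

We estimate $f^x(y)$ for fixed $x\in\mathcal F$ and $y\in(0,\tau]$. The constants $R,M,\eta$ below are those of Section 3. Fix $\varepsilon\in(0,1/4)$, take $n$ large, and set $L=\log n$ and $d=\lceil L^{(a+1)/(2a)}\rceil$. We localise the first $d$ coordinates by defining

$$
\sigma_j^2=\tfrac12\min_{i\le d}\lambda_i,\quad \zeta_j(u)=\frac{u_j-x_j}{\sigma_j}\quad(j\le d),\qquad
\sigma_j^2=\lambda_j,\quad \zeta_j(u)=\frac{u_j}{\sigma_j}\quad(j>d).
$$

Let $\nu$ be the law under which the $\zeta_j$ are independent standard normal variables. It differs from $\mu$ only in the first $d$ coordinates.

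Let $h_k$ be the orthonormal Hermite polynomials. For finitely supported multi-indices $\mathbf k=(k_j)$, put

$$
H_{\mathbf k}(u)=\prod_jh_{k_j}(\zeta_j(u)),\qquad [\mathbf k]=\sum_jl_jk_j,\qquad l_j=\Big\lceil\log_2\frac{(j\vee d)\log L}{d}\Big\rceil ,
$$

and $I_q=\{\mathbf k:[\mathbf k]\le q\}$. With $Q=\lfloor(1-4\varepsilon)\log_2n\rfloor$, the kernel is

$$
K=\frac{d\nu}{d\mu}\mathbf 1_\Omega,\qquad \Omega=\Big\{u:\|u-x\|\le R/2,\ \sum_{\mathbf k\in I_Q}H_{\mathbf k}^2(u)\le n^\varepsilon2^Q\Big\}.
$$

Let $\mathbf P=(P_0,\dots,P_J)^\top$, $J=\lceil L^3\rceil$, be the orthonormal Legendre polynomials on $[0,\tau]$. Let $\Phi(t,u)$ be the vector of products $P_l(t)H_{\mathbf k}(u)$, $l\le J$, $\mathbf k\in I_Q$. We keep every $\lceil n^\varepsilon\rceil$-th observation and relabel these $i=1,\dots,m$, so that $m\asymp n^{1-\varepsilon}$. Set

$$
\mathbf A_i=K(X_i)\int_0^{T_i\wedge\tau}\Phi\Phi^\top(t,X_i)\,dt,\qquad \mathbf b_i=K(X_i)\,\delta_i\mathbf 1\{T_i\le\tau\}\,\Phi(T_i,X_i).
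$$

Then $\theta^\top\mathbf A_i\theta-2\theta^\top\mathbf b_i$ is a localised form of the least squares contrast of Comte et al. (2011). We minimise it by averaged stochastic approximation (Polyak and Juditsky, 1992; Bach and Moulines, 2013):

$$
\theta_0=0,\qquad\theta_i=\theta_{i-1}+\gamma(\mathbf b_i-\mathbf A_i\theta_{i-1}),\qquad\gamma=n^{-2\varepsilon}2^{-Q}.
$$

Let $\bar\theta$ be the average of the $\theta_i$ over $m/2<i\le m$. We fit all the terms in $I_Q$ but evaluate only a smaller set:

$$
\widehat r(t)=\sum_{l\le J}\sum_{\mathbf k\in I_q}\bar\theta_{l,\mathbf k}P_l(t)H_{\mathbf k}(x),\qquad q=\lfloor Q\min(1,a-1)/a\rfloor .
$$

After truncating $\widehat r$ to $[0,M]$, we define

$$
\widehat f^x(y)=\widehat r(y)\exp\Big\{-\int_0^y\widehat r(t)dt\Big\}.\tag{1}
$$

This estimator uses no model for the censoring law.

A second estimator serves as a benchmark. It uses a known factor $G_0$ of $\overline G$, possibly $G_0\equiv1$. Put $\ell_q(u)=\sum_{\mathbf k\in I_q}H_{\mathbf k}(x)H_{\mathbf k}(u)$, $q'=\lfloor Q/a\rfloor$, and

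$$
\widetilde{\mathbf A}=\frac1m\sum_{i=1}^m(K\ell_{q'})(X_i)\int_0^{T_i\wedge\tau}\frac{\mathbf P\mathbf P^\top(t)}{G_0(t|X_i)}dt,\qquad
\widetilde{\mathbf b}=\frac1m\sum_{i=1}^m(K\ell_{q'})(X_i)\frac{\delta_i\mathbf 1\{T_i\le\tau\}\mathbf P(T_i)}{G_0(T_i|X_i)}.
$$

Let $\widetilde\theta=\widetilde{\mathbf A}^{-1}\widetilde{\mathbf b}$ if $\widetilde{\mathbf A}\succeq c_0I$, where $c_0=\eta e^{-M\tau}/2$, and let $\widetilde\theta=0$ otherwise. Define $\widetilde f^x(y)$ as in (1), from $\mathbf P(t)^\top\widetilde\theta$ truncated to $[0,M]$.

## 3. Notations and hypotheses

Fix $R>0$, $M\ge1$ and $\eta\in(0,1)$. Let $B$ be the open ball with centre $x$ and radius $R$ in the complexification of $\mathcal F$. Put $\beta=(a-1)/2$. The symbol $\lesssim$ denotes inequality up to a constant that does not depend on $n$ or on the unknown laws, and $c$ is a generic positive constant. A sequence is *negligible* if it is $O(n^{-p})$ for every $p$.

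**(H1)** The law $\mu$ of $X$ is a known centred Gaussian law with $\lambda_j\asymp j^{-a}$ for some $a>1$.

**(H2)** As $N\to\infty$, $N^{-1}\sum_{j\le N}x_j^2/\lambda_j$ has a finite positive limit.

**(H3)** For each $t\in[0,\tau]$, $r(t|\cdot)$ extends holomorphically to $B$. The extension is infinitely differentiable in $t$, and $|\partial_t^jr(t|u)|\le M(j!)^2$ on $[0,\tau]\times B$ for all $j\ge0$.

**(H4)** $Y$ and $C$ are independent given $X$, and $\overline G(\tau|u)\ge\eta$ for all $u$.

**(H5)** The sequence $(X_i,Y_i,C_i)$ is strictly stationary with $\alpha(k)\le\bar\alpha(k)$, where $\bar\alpha$ is a fixed sequence such that $k^p\bar\alpha(k)\to0$ for every $p$.

We consider three classes of censoring laws.

- $\mathcal G_0$ contains every $\overline G$ allowed by (H4).
- For an integer $s\ge1$, $\mathcal G_s$ contains the members of $\mathcal G_0$ whose Fréchet derivatives of orders $1,\dots,s$ on $[0,\tau]\times\mathcal F$ exist and have norm at most $M$.
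- $\mathcal G_{\rm mod}$, the class of modelled censoring laws, contains the members of $\mathcal G_0$ of the form $G_0G_1$. Here $G_0\in\mathcal G_0$ is fixed and known. The factor $G_1$ is unknown and $[0,1]$-valued, and each $G_1(t|\cdot)$ extends holomorphically to $B$ with modulus at most $M$.

The minimax risk is

$$
\mathcal R_n(\mathcal G)=\inf_{\check f}\sup\mathbb E|\check f-f^x(y)|,
$$

where the infimum is over all estimators and the supremum is over all processes satisfying (H1) and (H3)–(H5) with $\overline G\in\mathcal G$.

**Remark 1.** By the strong law of large numbers, (H2) holds for $\mu$-almost every $x$, so the target is a typical curve. Assumption (H3) is local and imposes no index or additive structure. For suitable $M$, it covers Cox models with an analytic baseline and a linear or polynomial risk score. Assumption (H5) covers independent and geometrically mixing data. The class $\mathcal G_{\rm mod}$ covers complete data, known censoring, and censoring that does not depend on the covariate.

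## 4. Main results: minimax rates

Put

$$
\rho=\frac{(a-1)\min(1,a-1)}{2a}.
$$

**Theorem 1.** *Suppose that (H1)–(H5) hold. For every integer $s\ge0$ and every $\eta\in(0,1)$,*

$$
\mathcal R_n(\mathcal G_s)=n^{-\rho+o(1)}.
$$

*For large $n$, the estimator (1) has risk at most $n^{-\rho+2\varepsilon}$ over $\mathcal G_0$. The lower bound already holds for independent observations.*

The benchmark against which this should be read is the following.

**Theorem 2.** *Suppose that (H1)–(H5) hold. Then $\mathcal R_n(\mathcal G_{\rm mod})=n^{-(a-1)/(2a)+o(1)}$, and the same rate holds for complete data. For large $n$, the estimator $\widetilde f^x(y)$ has risk at most $n^{-(a-1)/(2a)+2\varepsilon}$ over $\mathcal G_{\rm mod}$.*

The two exponents agree if and only if $a\ge2$. The same loss applies to interval estimation.

**Corollary 1.** *Suppose that (H1)–(H5) hold and let $s\ge0$. If the minimal coverage of a sequence of confidence intervals for $f^x(y)$ over $\mathcal G_s$ has lower limit greater than $1/2$, then its maximal expected length is at least $n^{-\rho-o(1)}$. The intervals $\widehat f^x(y)\pm n^{-\rho+3\varepsilon}$ have minimal coverage tending to one.*

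**Remark 2.** The exponent can be understood as follows. An analytic functional can be approximated by $N$ terms with error about $N^{-\beta}$. What remains after $n$ terms looks like independent noise at the observed curves. It is nevertheless a function of $X$, so noninformative censoring may select on it. The effective noise level is therefore $\max(n^{-1/2},n^{-\beta})$. Evaluation at a typical curve raises this level to the power $(a-1)/a$.

**Remark 3.** For $a<2$, the proof shows that the lower bound persists even if all censoring times are recorded and the exact hazard of every subject with $C_i>\tau$ is disclosed.

The results identify exponents only, for the worst case at a prescribed curve. The least favourable laws depend on $x$ and $n$, and we make no claim about integrated risk. The estimators are built to attain the exponents and are not tuned for small samples.

## 5. An illustration

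Let $X$ be a fractional Brownian motion with Hurst index $\mathsf H$, viewed in $L^2[0,1]$. Then $a=2\mathsf H+1$ (Bronski, 2003). Table 1 lists the exponents given by the two theorems.

**Table 1.** Minimax exponents for fractional Brownian covariates.

| $\mathsf H$ | 1/10 | 1/4 | 2/5 | 1/2 | 3/4 |
|---|---|---|---|---|---|
| Complete data or $\mathcal G_{\rm mod}$ | 1/12 | 1/6 | 2/9 | 1/4 | 3/10 |
| $\mathcal G_s$, any $s\ge0$ | 1/60 | 1/12 | 8/45 | 1/4 | 3/10 |

For $\mathsf H=1/4$, unknown censoring squares the required sample size, up to subpolynomial factors. This is so even if at most one per cent of the subjects are censored before $\tau$ and the censoring law has a hundred bounded derivatives.

## 6. Appendix

We first state the lemmas. The first three are known. The other three are proved after the theorems.

**Lemma 1** (see Doukhan, 1994, for (a) and Janson, 1997, for (b) and (c)).

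(a) *If $U$ and $V$ are bounded functions of a past and a future separated by lag $k$, then $|\mathrm{Cov}(U,V)|\le4\alpha(k)\|U\|_\infty\|V\|_\infty$.*

(b) *A polynomial $F$ of degree at most $k$ in Gaussian variables satisfies $\|F\|_p\le(p-1)^{k/2}\|F\|_2$ for $p\ge2$.*

(c) *For standard normal $Z$, real $z$, complex $t$ and $0\le w<1$,*

$$
\mathbb Eh_k\big(tz+\sqrt{1-t^2}\,Z\big)=t^kh_k(z),\qquad\sum_kw^kh_k^2(z)=(1-w^2)^{-1/2}e^{wz^2/(1+w)}.
$$

**Lemma 2** (see Vershynin, 2012, Theorem 5.62). *Let $A_1,\dots,A_n$ be independent isotropic vectors in $\mathbb R^N$, $N\ge n$, with $|A_j|=\sqrt N$. Put $m_*=N^{-1}\mathbb E\max_j\sum_{i\ne j}\langle A_i,A_j\rangle^2$. Then, in operator norm,*

$$
\mathbb E\big\|(N^{-1}\langle A_i,A_j\rangle)_{i,j}-I\big\|\lesssim(m_*\log n/N)^{1/2}.
$$

**Lemma 3** (see Prékopa, 1973; Bobkov and Ledoux, 2000). *Suppose that a probability $\mathsf p$ on a Euclidean space has density $\exp\{-\lambda|v|^2/2-V(v)\}$, where $\lambda>0$ and $V$ is convex with values in $(-\infty,\infty]$. Then its marginals have the same form with the same $\lambda$. Moreover $\mathcal W_2^2(\mathsf q,\mathsf p)\le(2/\lambda)\mathrm{KL}(\mathsf q\|\mathsf p)$ for every probability $\mathsf q$, where $\mathcal W_2$ is the quadratic Wasserstein distance and $\mathrm{KL}$ is the Kullback–Leibler divergence.*

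In the next two lemmas, norms are taken in $L^p(\nu)$ and the bounds are uniform in $0\le q\le Q$.

**Lemma 4.** *Suppose that (H1) and (H2) hold. Then:*

(a) $\sup K\le n^{o(1)}$;

(b) $\#I_q+\sum_{\mathbf k\in I_q}H_{\mathbf k}^2(x)\le2^qn^{o(1)}$;

(c) *for fixed $p$, $\|F\|_p\le n^{o(1)}\|F\|_2$ for all $F$ in the span of $\{H_{\mathbf k}:\mathbf k\in I_Q\}$;*

(d) *$\nu(\Omega^c)$ is negligible.*

**Lemma 5.** *Suppose that (H1) and (H2) hold. Let $g$ be holomorphic on $B$ and real at real points, with $|g|\le1$. There are real coefficients $g_{\mathbf k}$, not depending on $q$, such that $g^q=\sum_{\mathbf k\in I_q}g_{\mathbf k}H_{\mathbf k}$ satisfies, uniformly in $g$,*

$$
\|(g-g^q)\mathbf 1_\Omega\|_2+|g(x)-g^q(x)|+\Big|g(x)-\int_\Omega\ell_q\,g\,d\nu\Big|\le2^{-\beta q}n^{o(1)}.
$$

Approximating holomorphic maps by weighted sparse polynomials is a familiar idea (Cohen and DeVore, 2015). Here we also need the same rate at the point $x$.

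For the last lemma, fix an integer $k\ge2$ and $\bar\pi\in(0,1)$. For small $\kappa>0$, let $\Sigma$ be the $k\times k$ tridiagonal matrix with ones on the diagonal and $\kappa$ next to it. Let $\mathsf n_\Sigma$ be the $\mathcal N(0,\Sigma)$ density and $\mathbf e_1,\dots,\mathbf e_k$ the standard basis of $\mathbb R^k$. Put

$$
\Lambda(w,v)=\frac{\mathsf n_\Sigma(w-\kappa v\mathbf e_1)}{\mathsf n_I(w)},\qquad\mathbf c=\Sigma^{-1}\mathbf e_k,\qquad\vartheta=\kappa\,\mathbf c^\top\mathbf e_1=\frac{\kappa(-\kappa)^{k-1}}{\det\Sigma}.
$$

The function $\log\Lambda$ is a quadratic polynomial with coefficients $O(\kappa)$. Hence, also for complex arguments,

$$
|\log\Lambda(w,v)|\lesssim\kappa(1+|w|^2)\qquad\text{if }|v|\le1.\tag{2}
$$

**Lemma 6.** *Let $\kappa=\kappa_n$ and $\omega=\omega_n$ satisfy $\kappa L^2\to0$ and $n\omega^{k-1}\to0$. Let $v\in[-1,1]^n$, and let $\Gamma$ be an $n\times n$ matrix with $0\prec\Gamma\preceq\omega I$. Let $w_1,\dots,w_n\in\mathbb R^k$ be the rows of a matrix with $k$ independent $\mathcal N(0,I+\Gamma)$ columns. For $\iota=\pm1$, let $\Delta_1,\dots,\Delta_n$ be, given this matrix, independent Bernoulli variables with parameters $\min\{1,\bar\pi\Lambda(w_j,\iota v_j)\}$. Then the total variation distance between the laws of*

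$$
\big(\Delta_j,\ \Delta_j(\mathbf c^\top w_j-\iota\vartheta v_j)\big)_{j\le n}
$$

*for $\iota=1$ and $\iota=-1$ tends to zero, uniformly in $v$ and $\Gamma$.*

### Proof of Theorem 1: the lower bound

All observations in this proof are independent and identically distributed, given the unknown laws. Put $r_0=\min(1,1/\tau)/2$. Choose $\psi$ supported in $[y/2,2y]$, with $0\le\psi\le1$, $\psi(y)=1$ and $\sup_j\|\psi^{(j)}\|_\infty/(j!)^2<\infty$. A bump function of Gevrey order $3/2$ will do. We use the hazards

$$
r(t|u)=r_0+\psi(t)g(u)\mathbf 1_B(u),\qquad t\ge0,\tag{3}
$$

where $g$ is a real polynomial. They are positive and satisfy (H3) when $\sup_B|g|$ is small enough. Moreover $f^x(y)=\mathfrak f(g(x))$, where

$$
\mathfrak f(v)=(r_0+v)\exp\Big\{-r_0y-v\int_0^y\psi\Big\},\qquad\mathfrak f'(0)\ge e^{-r_0y}/2>0.
$$

For an integer $D$, write $u^{(l)}=(u_j/\sqrt{\lambda_j})_{lD<j\le(l+1)D}$. The blocks $X^{(l)}$ are independent standard Gaussian vectors in $\mathbb R^D$. For fixed $l\ge1$ and $D\to\infty$, (H1) and (H2) give

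$$
|u^{(l)}|\lesssim D^{a/2}\|u\|,\qquad|x^{(l)}|^2\asymp D.\tag{4}
$$

*Step 1. A bound that holds for every fixed censoring law.* Take $D=\lceil n^{1/a}\rceil$ and

$$
g_\pm(u)=\pm cn^{-1/2}\langle u^{(1)},x^{(1)}\rangle/|x^{(1)}|.
$$

By (4), both are admissible for small $c$. The divergence between the two laws of $Y$ given $X=u$ is

$$
\int S_+\{r_+\log(r_+/r_-)-r_++r_-\}\,dt\lesssim g_+^2(u).
$$

The divergence between the complete samples is thus $O(c^2)$, and censoring by a fixed law cannot increase it. The two targets differ by an amount of order $n^{-1/2}D^{1/2}$. Le Cam's two-point argument gives a risk of order at least $n^{-(a-1)/(2a)}$. This proves the lower bound for $a\ge2$. From now on, $a<2$.

*Step 2. The hazards.* Fix $\varepsilon>0$ and an integer $k$ with $(k-1)\varepsilon/3>1$. Put $b=2+s(1+a/2)$. Next fix an integer $p$ so large that, with $p'=\lfloor p(a-1)/a\rfloor$,

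$$
p'/2>bk+1,\qquad bk+5/2<\varepsilon p.\tag{5}
$$

Note that $k$ and $b$ do not depend on $p$. Set

$$
D=\lceil n^{(1+\varepsilon)/p}\rceil,\qquad\kappa=D^{-b},\qquad A=D^{-p\beta-1}.
$$

Let $Z=(Z_1,\dots,Z_k)$ consist of independent standard Gaussian tensors in $(\mathbb R^D)^{\otimes p}$. Define $W=(W_1,\dots,W_k)^\top$ and $\xi$ by

$$
\mathbf F(u)=D^{-p/2}u^{(1)}\otimes\dots\otimes u^{(p)},\qquad W_i(u)=\langle Z_i,\mathbf F(u)\rangle,\qquad\xi(u)=\frac1D\prod_{l\le p'}\frac{\langle u^{(l)},x^{(l)}\rangle}{|x^{(l)}|}.
$$

Under the prior indexed by $\iota=\pm1$, we use (3) with

$$
g_\iota=A(\mathbf c^\top W-\iota\vartheta\xi).
$$

With probability tending to one, $|\langle Z_i,v_1\otimes\dots\otimes v_p\rangle|\lesssim\sqrt D$ for all $i$ and all real unit vectors $v_l$. Indeed, the supremum is at most twice the maximum over a product of $1/(2p)$-nets, and that product has at most $(1+4p)^{pD}$ points. For complex unit vectors the bound is multiplied by at most $2^p$. On this event, (4) and $p'a/2\le p\beta$ give

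$$
\sup_B|g_\iota|\lesssim A\big(D^{p\beta+1/2}+D^{p'a/2}\big)\lesssim D^{-1/2},\tag{6}
$$

so (H3) holds for large $n$.

*Step 3. The censoring laws.* Regard $W$ and $\xi$ as polynomials in $z=(u^{(1)},\dots,u^{(p)})\in\mathbb R^{pD}$. With $\omega_0=n^{-\varepsilon/3}$, put

$$
\varphi(z)=(1-2\omega_0)^{1/2}\prod_{l\le p}\big(u^{(l)}\cdot u^{(l)}/D\big)^{1/2}.
$$

At real points, $\varphi=(1-2\omega_0)^{1/2}|\mathbf F|$. Let $\mathcal Z$ be the compact set of real $z$ such that $|u^{(l)}|^2/D\in[1/2,2]$ for all $l$, and such that $\max_i|W_i|\le\sqrt D$ and $|D\xi|\le\sqrt D$ on the complex unit ball around $z$.

On each such ball, $\varphi$ is holomorphic and $|\varphi|\asymp1$. By (2), the holomorphic function $\Lambda(W/\varphi,\iota\xi/\varphi)-1$ is $O(\kappa D)$ there. By Cauchy's inequalities, so are its derivatives of order at most $s$ at points within distance $1/2$ of $\mathcal Z$.

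Let $\chi$ be the convolution of the indicator of the closed $1/4$-neighbourhood of $\mathcal Z$ with a product of $pD$ copies of a smooth density, scaled to have support in $[-h,h]$, $h=(8\sqrt{pD})^{-1}$. Then $\chi=1$ on $\mathcal Z$, and $\chi=0$ at distance more than $3/8$ from $\mathcal Z$. Each partial derivative of order $j$ is $O(D^{j/2})$, so the $j$th Fréchet derivative has norm $O(D^j)$. Define

$$
\pi_\iota(u)=\bar\pi\big[1+\chi\,\{\Lambda(W/\varphi,\iota\xi/\varphi)-1\}\big].
$$

The linear map $u\mapsto z$ has norm $O(D^{a/2})$. Hence, for every value of $Z$, the function $\pi_\iota-\bar\pi$ and its derivatives up to order $s$ on $\mathcal F$ are

$$
O\big(\kappa D^{1+s(1+a/2)}\big)=O(1/D).
$$

Let $\Psi$ be the infinitely differentiable distribution function of a law on $(0,y/2)$. Given $X=u$, and independently of $Y$, draw $C$ from $\Psi$ with probability $1-\pi_\iota(u)$, and from a fixed law on $(\tau,\infty)$ otherwise. Then

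$$
\overline G(t|u)=1-\{1-\pi_\iota(u)\}\Psi(t),\qquad t\le\tau.
$$

If the constant $\bar\pi\in(\eta,1)$ is close enough to one, then $\overline G\in\mathcal G_s$ for large $n$.

*Step 4. The two priors cannot be distinguished.* Put $\Delta_j=\mathbf 1\{C_j>\tau\}$. Subjects with $\Delta_j=0$ leave before time $y/2$, while their hazard is still $r_0$. The sample can therefore be simulated, without knowing $\iota$ or $Z$, from

$$
\big(X_j,\ \Delta_j,\ \Delta_jg_\iota(X_j)\big)_{j\le n}.\tag{7}
$$

We first check that all $z(X_j)$ lie in $\mathcal Z$ with probability tending to one. By Taylor's formula, the supremum of $|W_i|$ on the complex unit ball around $z(X)$ is at most the sum of the Hilbert–Schmidt norms of its derivatives of orders $0,\dots,p$ at $z(X)$. By multilinearity, the square of the $j$th norm has mean at most $p^j$. It is a polynomial of bounded degree in Gaussian variables, so each of its moments is bounded, by Lemma 1(b). The same holds for $D\xi$. Since $D$ is a positive power of $n$, Markov's inequality and the chi-square tail bound show that $\mathbb P(z(X)\notin\mathcal Z)$ is negligible.

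Put $w_j=(W/\varphi)(X_j)$ and $v_j=(\xi/\varphi)(X_j)$. At a cost $o(1)$ in total variation, we may now replace $\pi_\iota(X_j)$ by $\min\{1,\bar\pi\Lambda(w_j,\iota v_j)\}$. Also $\max_j|v_j|\le1$ with probability tending to one.

Next apply Lemma 2 with $N=D^p$ and $A_j=\sqrt N\,\mathbf F(X_j)/|\mathbf F(X_j)|$. These vectors are isotropic, being tensor products of independent uniform vectors on spheres of radius $\sqrt D$. For $i\ne j$, each moment of $\langle A_i,A_j\rangle/\sqrt N$ is bounded, so $m_*\le n^{1+o(1)}$. The normalised Gram matrix is thus within $\omega_0$ of $I$ with probability tending to one. On this event, given the covariates, the matrix with rows $w_j$ has independent $\mathcal N(0,I+\Gamma)$ columns with $0\prec\Gamma\preceq4\omega_0I$.

Finally, $g_\iota(X_j)=A\varphi(X_j)(\mathbf c^\top w_j-\iota\vartheta v_j)$ and $n\omega_0^{k-1}\to0$. Lemma 6, applied conditionally on the covariates, shows that the two laws of (7) are at total variation distance $o(1)$. Conditioning the priors on the event leading to (6) changes these laws by $o(1)$, and makes both priors admissible.

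*Step 5. Separation.* By (4), $|\mathbf F(x)|\lesssim1$, so $\mathbf c^\top W(x)=O_P(1)$. On the other hand,

$$
\Theta_n:=A|\vartheta|\xi(x)\asymp AD^{-bk+p'/2-1}.
$$

By (5), $\Theta_n/A\to\infty$. Since $p'/2\ge p\beta/a-1/2$ and $\rho=\beta(a-1)/a$, we also have

$$
\Theta_n\gtrsim D^{-p\rho-bk-5/2}\gtrsim n^{-(1+\varepsilon)(\rho+\varepsilon)}.
$$

With probability tending to one, $f^x(y)\ge\mathfrak f(0)+c\Theta_n$ under one prior and $f^x(y)\le\mathfrak f(0)-c\Theta_n$ under the other. For any estimator $\check f$, the event $\{\check f\ge\mathfrak f(0)\}$ has asymptotically the same probability under both. Under one of them the error is therefore at least $c\Theta_n$ with probability at least $1/2-o(1)$. As $\varepsilon$ is arbitrary, the lower bound follows. ∎

### Proof of Theorem 1: the upper bound

*Step 1. Approximation.* We have $|\mathbf P(t)|\le(J+1)/\sqrt\tau$. By Jackson's theorem (Cheney, 1966, Chapter 4), for real $u\in B$ and $j\le J/2$, the uniform distance from $r(\cdot|u)$ to the polynomials of degree $J$ is at most $(c/J)^jM(j!)^2$. For $j=\lceil L\rceil$ this is negligible. Thus, with $r_l(u)=\int_0^\tau r(t|u)P_l(t)dt$,

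$$
\sup_{t,u}\Big|r(t|u)-\sum_{l\le J}r_l(u)P_l(t)\Big|\quad\text{is negligible.}\tag{8}
$$

Each $r_l$ is holomorphic on $B$ and bounded by $M\sqrt\tau$. Collect the coefficients given by Lemma 5 in a vector $\theta^\circ$. Write $\widehat r(t)=\mathbf v_t^\top\bar\theta$ before truncation. Lemmas 4(b) and 5 give, uniformly in $t$,

$$
|\mathbf v_t|\le2^{q/2}n^{o(1)},\qquad|\mathbf v_t^\top\theta^\circ-r(t|x)|\le2^{-\beta q}n^{o(1)},\tag{9}
$$

$$
\int_\Omega\int_0^\tau(r-\Phi^\top\theta^\circ)^2dt\,d\nu\le2^{-2\beta Q}n^{o(1)}.\tag{10}
$$

*Step 2. The population fit.* By (H4),

$$
\mathbf A:=\mathbb E\mathbf A_1=\int_\Omega\int_0^\tau\Phi\Phi^\top S\overline G\,dt\,d\nu,\qquad\mathbf b:=\mathbb E\mathbf b_1=\int_\Omega\int_0^\tau\Phi\,rS\overline G\,dt\,d\nu,
$$

and $2c_0\le S\overline G\le1$ on the domain of integration. For any vector $\mathbf v$, the function $\int_0^\tau(\mathbf v^\top\Phi)^2dt$ is a sum of squares of polynomials covered by Lemma 4(c). Hence

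$$
\Big\|\int_0^\tau(\mathbf v^\top\Phi)^2dt\Big\|_{L^2(\nu)}\le n^{o(1)}|\mathbf v|^2.\tag{11}
$$

Together with orthonormality and Lemma 4(d), this gives $c_0I\preceq\mathbf A\preceq I$ for large $n$. Put $\theta^*=\mathbf A^{-1}\mathbf b$. Bessel's inequality, applied to $\mathbf b$ and to $\mathbf b-\mathbf A\theta^\circ$, and (10) give

$$
|\theta^*|\lesssim1,\qquad|\theta^*-\theta^\circ|\le2^{-\beta Q}n^{o(1)}.\tag{12}
$$

*Step 3. The recursion.* By the definition of $\Omega$ and Lemma 4(a), $0\preceq\gamma\mathbf A_i\preceq I$ for large $n$. Hence $|\theta_i|\le\gamma\sum_{j\le i}|\mathbf b_j|$, which is bounded by a fixed power of $n$. Write

$$
\theta_i-\theta^*=(I-\gamma\mathbf A)(\theta_{i-1}-\theta^*)+\gamma\mathbf U_i,\qquad\mathbf U_i=(\mathbf b_i-\mathbf b)-(\mathbf A_i-\mathbf A)\theta_{i-1}.\tag{13}
$$

All dimensions and entries are bounded by fixed powers of $n$, and $\bar\alpha(\lceil n^\varepsilon\rceil)$ is negligible. Applying Lemma 1(a) entry by entry shows that $\mathbb E\mathbf U_i$, $\mathbb E\mathbf U_i\theta_{i-1}^\top$ and $\mathbb E\mathbf U_i\mathbf U_j^\top$, $j<i$, are negligible. It also shows that, up to a negligible error, $\mathbb E\mathbf U_i\mathbf U_i^\top$ may be computed as if observation $i$ were independent of $\theta_{i-1}$.

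For a unit vector $\mathbf v$ and a fixed $\theta$, we have $\mathbb E(\mathbf v^\top\mathbf b_1)^2\le M\sup K$. By the Cauchy–Schwarz inequality and (11),

$$
\mathbb E(\mathbf v^\top\mathbf A_1\theta)^2\le\sup K\int\Big\{\int_0^\tau(\mathbf v^\top\Phi)^2dt\Big\}\Big\{\int_0^\tau(\theta^\top\Phi)^2dt\Big\}d\nu\le n^{o(1)}|\theta|^2.
$$

Therefore, with $E_i=\mathbb E|\theta_i-\theta^*|^2$,

$$
\mathbb E(\mathbf v^\top\mathbf U_i)^2\le n^{o(1)}(1+E_{i-1}).\tag{14}
$$

There are at most $2^Qn^{o(1)}$ coordinates, and $\gamma2^Q=n^{-2\varepsilon}$. So (13) and (14) give, for large $n$,

$$
E_i\le(1-c_0\gamma)E_{i-1}+\gamma n^{-\varepsilon}(1+E_{i-1}).
$$

By induction, $E_i\le\max(E_0,1)\lesssim1$.

Now iterate (13) and average. The contribution of the initial value is at most $|\theta^*|e^{-c_0\gamma m/2}$, which is negligible because $\gamma m\gtrsim n^\varepsilon$. The rest of $\bar\theta-\theta^*$ is $\sum_{j\le m}\mathbf B_j\mathbf U_j$, with deterministic matrices satisfying

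$$
\|\mathbf B_j\|\le\frac{2\gamma}m\sum_{i\ge0}(1-c_0\gamma)^i=\frac2{c_0m}.
$$

The cross terms are negligible, so (14) yields

$$
\mathbb E\{\mathbf v_t^\top(\bar\theta-\theta^*)\}^2\le|\mathbf v_t|^2n^{o(1)}/m.\tag{15}
$$

*Step 4. Conclusion.* By (9), (12), (15) and $m\ge2^Q$, uniformly in $t$,

$$
\mathbb E|\widehat r(t)-r(t|x)|\le n^{o(1)}\big\{2^{-\beta q}+2^{q/2}(2^{-Q/2}+2^{-\beta Q})\big\}\le2^{-\rho Q}n^{o(1)}.
$$

Truncation does not increase the error, and after truncation

$$
|\widehat f^x(y)-f^x(y)|\le|\widehat r(y)-r(y|x)|+M\int_0^y|\widehat r(t)-r(t|x)|dt.\tag{16}
$$

The risk is thus at most $n^{-(1-4\varepsilon)\rho+o(1)}$. Since $\rho<1/2$, this proves the claim. ∎

### Proof of Theorem 2

The lower bound is Step 1 of the lower bound above, which also applies to complete data. For the upper bound, note that $G_0$ and $G_1$ take values in $[\eta,1]$ at real points. Put

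$$
\mathbf A_x=\int_0^\tau\mathbf P\mathbf P^\top(t)\,(SG_1)(t|x)\,dt\succeq2c_0I,\qquad\mathbf b_x=\int_0^\tau\mathbf P(t)\,(rSG_1)(t|x)\,dt.
$$

The functions $(SG_1)(t|\cdot)$ and $(rSG_1)(t|\cdot)$ are holomorphic and uniformly bounded on $B$. By the last bound in Lemma 5, the entries of $\mathbb E\widetilde{\mathbf A}-\mathbf A_x$ and $\mathbb E\widetilde{\mathbf b}-\mathbf b_x$ have modulus at most $2^{-\beta q'}n^{o(1)}$. By Lemmas 1(a) and 4, the entries of $\widetilde{\mathbf A}$ and $\widetilde{\mathbf b}$ have variance at most $2^{q'}n^{o(1)}/m$. There are $n^{o(1)}$ entries, so

$$
\mathbb E\|\widetilde{\mathbf A}-\mathbf A_x\|+\mathbb E|\widetilde{\mathbf b}-\mathbf b_x|\le2^{-\beta Q/a}n^{o(1)}.
$$

Let $\theta_x=(r_l(x))_{l\le J}$. Then $|\theta_x|\le M\sqrt\tau$, and $\mathbf b_x-\mathbf A_x\theta_x$ is negligible by (8). If $\widetilde{\mathbf A}\succeq c_0I$, then

$$
c_0|\widetilde\theta-\theta_x|\le|\widetilde{\mathbf b}-\mathbf b_x|+\|\widetilde{\mathbf A}-\mathbf A_x\|\,|\theta_x|+|\mathbf b_x-\mathbf A_x\theta_x|.
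$$

Otherwise $\widetilde\theta=0$ and $\|\widetilde{\mathbf A}-\mathbf A_x\|\ge c_0$, so the same inequality holds. We conclude by (8) and (16). Complete data are the case $G_0=G_1=1$. ∎

### Proof of Corollary 1

The second statement follows from Markov's inequality. For the first, use the two priors above if $a<2$, and the two points of Step 1 with $c$ small if $a\ge2$. The laws of the sample are then arbitrarily close in total variation. With probability tending to one, the targets lie on opposite sides of $\mathfrak f(0)$, at distance at least $c\Theta_n$, where we put $\Theta_n=n^{-\rho}$ if $a\geq2$.

Under the first law, each of the two events that the interval reaches above $\mathfrak f(0)+c\Theta_n$ and below $\mathfrak f(0)-c\Theta_n$ therefore has probability with lower limit greater than $1/2$. Both occur together with probability bounded away from zero, and the length is then at least $2c\Theta_n$. ∎

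### Proof of Lemma 4

We have $\sigma_j^2\asymp(j\vee d)^{-a}$ and $d\log d=o(L)$. Summing (H2) over dyadic blocks gives, for each fixed $\varepsilon'>0$,

$$
\sum_j\{1+\zeta_j^2(x)\}\Big(\frac{j\vee d}d\Big)^{-1-\varepsilon'}\lesssim d.\tag{17}
$$

(a) For $j\le d$,

$$
\frac{u_j^2}{2\lambda_j}\le\frac{(u_j-x_j)^2}{2\sigma_j^2}+\frac{x_j^2}{\lambda_j}.
$$

Hence $d\nu/d\mu\le\prod_{j\le d}(\sqrt{\lambda_j}/\sigma_j)e^{x_j^2/\lambda_j}=e^{O(d\log d)}$.

(b) Put $w_j=2^{-(1+\varepsilon')l_j}\le1/2$. On $I_q$ we have $1\le2^{(1+\varepsilon')q}\prod_jw_j^{k_j}$. By Lemma 1(c) and (17), the quantity to be bounded is at most

$$
2^{(1+\varepsilon')q}\Big\{\prod_j(1-w_j)^{-1}+\prod_j(1-w_j^2)^{-1/2}e^{w_j\zeta_j^2(x)}\Big\}\le2^qn^{\varepsilon'}e^{O(d)}.
$$

This suffices because $\varepsilon'$ is arbitrary.

(c) The degree of $F$ is at most $Q/l_1=o(L)$. Apply Lemma 1(b).

(d) By (17), $\int\|u-x\|^2d\nu\lesssim d^{1-a}\to0$. Gaussian concentration gives $\nu(\|u-x\|>R/2)\le e^{-cd^a}$, which is negligible since $d^a\ge L^{(a+1)/2}$. By (b) and (c), $\|\sum_{I_Q}H_{\mathbf k}^2\|_p\le2^Qn^{o(1)}$ for every fixed $p$. Markov's inequality completes the proof. ∎

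### Proof of Lemma 5

Expand $g(x+v)=\sum_k\mathcal P_k(v)$ in homogeneous polynomials. Cauchy's inequality gives $|\mathcal P_k(v)|\le(\|v\|/R)^k$ for all complex $v$. Let $N=\lceil L\log L\rceil$, let $\Pi$ be the projection on the first $\lceil e^N\rceil$ coordinates, and define the coefficients by

$$
\tilde g(u):=\sum_{k\le N}\mathcal P_k(\Pi(u-x))=\sum_{\mathbf k}g_{\mathbf k}H_{\mathbf k}(u).
$$

This is a real polynomial in finitely many variables, with $\tilde g(x)=g(x)$. On $\Omega$,

$$
|g(u)-\tilde g(u)|\le2^{-N}+(2/R)\|(I-\Pi)(u-x)\|.
$$

By (H1) and (H2), $\|(g-\tilde g)\mathbf 1_\Omega\|_2\lesssim2^{-N}+e^{-\beta N}$, which is negligible.

Fix $\varepsilon'\in(0,\beta)$ and put $t_0=2^{\beta-\varepsilon'}>1$. For complex $t$ with $|t|\le t_0$, Lemma 1(c) gives

$$
\sum_{\mathbf k}t^{[\mathbf k]}g_{\mathbf k}H_{\mathbf k}(u)=\mathbb E\tilde g(U),\qquad\zeta_j(U)=t^{l_j}\zeta_j(u)+\sqrt{1-t^{2l_j}}\,Z_j,\tag{18}
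$$

where the $Z_j$ are independent standard normal variables. Let $\mathbf D$ be the diagonal operator with entries $\sigma_jt_0^{l_j}$. Then

$$
\|U-x\|\le\|\mathbf D\zeta(u)\|+\sqrt2\|\mathbf DZ\|+\|\mathbf D\zeta(x)\|,
$$

and

$$
\sigma_j^2t_0^{2l_j}\lesssim d^{-a}(\log L)^a\Big(\frac{j\vee d}d\Big)^{-1-2\varepsilon'}.
$$

By (17) and the choice of $d$, the quantities $\operatorname{tr}\mathbf D^2$, $\|\mathbf D\zeta(x)\|$ and $N\|\mathbf D\|^2$ all tend to zero. Gaussian concentration gives

$$
\big(\mathbb E\|\mathbf DZ\|^{4N}\big)^{1/(4N)}\lesssim(\operatorname{tr}\mathbf D^2)^{1/2}+\sqrt N\|\mathbf D\|\to0.
$$

For large $n$, the $L^{4N}$ norm of $\|U-x\|$ is therefore at most $R/2$. This holds both when $u=x$ and when $u$ is drawn from $\nu$ independently of the $Z_j$. In both cases,

$$
\big(\mathbb E|\tilde g(U)|^4\big)^{1/4}\le\sum_{k\le N}2^{-k}\le2.\tag{19}
$$

Take $u\sim\nu$ and $t=t_0$. Then (18), (19) and Jensen's inequality give $\sum t_0^{2[\mathbf k]}g_{\mathbf k}^2\le4$. Hence $\|\tilde g-g^q\|_2\le2t_0^{-q}$.

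Next take $u=x$. Then (18) is a polynomial in $t$, bounded by $2$ on $|t|\le t_0$. Its $j$th coefficient has modulus at most $2t_0^{-j}$, and its value at $t=1$ is $g(x)$. Hence $|g(x)-g^q(x)|\lesssim t_0^{-q}$.

Finally, $\int\ell_q\tilde g\,d\nu=g^q(x)$, and (19) with $t=1$ gives $\|\tilde g\|_4\le2$. Thus

$$
\Big|\int_\Omega\ell_q\,g\,d\nu-g^q(x)\Big|\le\|\ell_q\|_2\big\{\|(g-\tilde g)\mathbf 1_\Omega\|_2+2\nu(\Omega^c)^{1/4}\big\},
$$

which is negligible by Lemma 4. Since $t_0^{-q}\le2^{-\beta q}n^{\varepsilon'}$, and the coefficients do not depend on $\varepsilon'$, the lemma follows. ∎

### Proof of Lemma 6

*Step 1. Selection cancels the signal.* Write $w_j=U_j+V_j$. Here the $U_j$ are independent $\mathcal N(0,I_k)$ vectors, and the $V_j$ are the rows of an independent matrix with independent $\mathcal N(0,\Gamma)$ columns $V^1,\dots,V^k$. Some entry of this matrix leaves $[-1,1]$ with probability at most $2nke^{-1/(2\omega)}\to0$. We may therefore take the columns to be independent with law $\mathsf g$, the $\mathcal N(0,\Gamma)$ law conditioned on $[-1,1]^n$. Put $V^0=\iota v$.

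Completing the square gives the identity

$$
\Lambda(w,V_j^0)\,\mathsf n_I(w-V_j)=\exp\Big(\kappa\sum_{i=1}^kV_j^{i-1}V_j^i\Big)\,\mathsf n_\Sigma\big(w-\kappa V_j^0\mathbf e_1-\Sigma V_j\big).\tag{20}
$$

By (2), $\bar\pi\Lambda<1$ on $\{|w|\le L\}$ for large $n$. The right side of (20) has negligible mass outside that set. So, up to a negligible error in total variation, the pairs in the lemma are independent given $V$ and can be described as follows.

First, $\Delta_j=1$ with probability $\bar\pi\exp(\kappa\sum_iV_j^{i-1}V_j^i)$. Second, since $\mathbf c^\top\Sigma=\mathbf e_k^\top$ and $\kappa\mathbf c^\top\mathbf e_1=\vartheta$,

$$
\mathbf c^\top w_j-\iota\vartheta v_j\sim\mathcal N\big(V_j^k,\ \mathbf c^\top\Sigma\mathbf c\big)\quad\text{given }V\text{ and }\Delta_j=1.
$$

This last law does not involve $\iota$.

We may thus write $\Delta_j=\prod_{i\le k}B_j^i$, where the $B_j^i$ are, given $V$, independent Bernoulli variables with parameters

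$$
\bar\pi^{1/k}\exp\big(\kappa V_j^{i-1}V_j^i\big).\tag{21}
$$

For large $n$ these parameters lie in a fixed compact subset of $(0,1)$. The data can be simulated from $(B^1,\dots,B^k,V^k)$ without knowing $\iota$. Let $\mathcal K_i$ be the divergence between the laws of $(B^1,\dots,B^i,V^i)$ for $\iota=1$ and $\iota=-1$. By Pinsker's inequality, it suffices to show that $\mathcal K_k\to0$. Clearly $\mathcal K_1\lesssim n$.

*Step 2. Information contracts along the chain.* Changing the signs of $V^0,\dots,V^i$ preserves the parameters (21) of $B^1,\dots,B^i$, and $\mathsf g$ is symmetric. The law of $(B^1,\dots,B^i)$ is therefore the same for both signs. Let $\mathsf p_\pm$ be the conditional laws of $V^i$ given these variables. The chain rule gives

$$
\mathcal K_i=\mathbb E\,\mathrm{KL}(\mathsf p_+\|\mathsf p_-).
$$

Consider the log-likelihood of $(B^1,\dots,B^i)$ as a function of $(V^1,\dots,V^i)$ on the cube. It is a sum of terms with bounded second derivatives. Each term involves at most two coordinates, and each coordinate occurs in at most two terms. Its Hessian thus has bounded operator norm.

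Since $\Gamma^{-1}\succeq\omega^{-1}I$, the conditional law of $(V^1,\dots,V^i)$ has the form required in Lemma 3, with $\lambda=1/(2\omega)$ for large $n$. So does its marginal $\mathsf p_-$, and

$$
\mathcal W_2^2(\mathsf p_+,\mathsf p_-)\le4\omega\,\mathrm{KL}(\mathsf p_+\|\mathsf p_-).\tag{22}
$$

Given $V^i=z$ and all earlier variables, the pair $(V^{i+1},B^{i+1})$ has a law $\mathsf Q_z$ that depends only on $z$. By (21), $\mathrm{KL}(\mathsf Q_z\|\mathsf Q_{z'})\lesssim|z-z'|^2$. Integrate this over an optimal coupling of $\mathsf p_+$ and $\mathsf p_-$, and use the joint convexity of the divergence. With (22), we obtain

$$
\mathcal K_{i+1}=\mathbb E\,\mathrm{KL}(\mathsf p_+\mathsf Q\|\mathsf p_-\mathsf Q)\lesssim\mathbb E\,\mathcal W_2^2(\mathsf p_+,\mathsf p_-)\lesssim\omega\,\mathcal K_i.
$$

As $k$ is fixed, $\mathcal K_k\lesssim n\omega^{k-1}\to0$. No constant depends on $v$ or $\Gamma$. ∎
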